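\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Tests for conditioned Galton--Watson trees]{A Short Derivation of the $\chi^2$ and $F$ Tests for Conditioned Galton--Watson Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Bharath, Kambadur, Dey, Rao and Baladandayuthapani, on goodness-of-fit tests built from the subtree spanned by randomly chosen leaves of a conditioned Galton--Watson tree. We first use the Pr\"ufer code to express the length of this subtree through the number of repeated colours in one sample from an urn. We then obtain a Poisson limit for that number from a single lower bound. Only a finite offspring variance is assumed, and no limit theorem for trees is used. The statistics printed in the original theorem are misnormalized, and with them the statement is false. We show this by example, and prove the theorem for the corrected statistics under the original hypotheses.
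\end{abstract}

\maketitle

\section{Introduction}
When every observation in a dataset is a large tree, inference requires a summary that is easy to compute and has a known distribution. \citet{BKDRB} proposed to sample $k$ leaves and record the total length $s$ of the subtree that joins them to the root. Their main result, Theorem 2, gives one- and two-sample tests for conditioned Galton--Watson trees based on this summary. Its mathematical content is that, for a tree with $n$ vertices and offspring variance $\sigma^2$,
\begin{equation}\label{limit}
\sigma^2s^2/n\overset{d}{\to}\chi^2_{2k}\qquad\text{as }n\to\infty .
\end{equation}

The original argument quotes the convergence of sampled subtrees to those of the Continuum Random Tree. That result of \citet{aldous} determines the joint law of the shape and all $2k-1$ branch lengths, for sampled vertices. One must then pass from vertices to leaves and integrate out everything but the total length. \citet{panholzer} studied the total length directly, again for sampled vertices, by analysis of generating functions.

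A more elementary approach codes the tree by a word in which each new branch begins at a repeated letter \citep{FF}. This turns \eqref{limit} into a birthday problem; see \citet{CP}, \citet{fleiner}, \citet{BR} and \citet{ABDMM}. The work closest to ours is \citet[Sections 3 and 4]{ADGM}, which carries out this approach for finite offspring variance. \citet{GH} treat the stable case with a reverse Pr\"ufer code. These papers prove far more than \eqref{limit}, and they read the word one letter at a time. To reach the time of the $k$th repeat in this way, one has to:
\begin{enumerate}[(i)]
\item list the degrees in size-biased order;
\item compare this list with an independent sequence by a change of measure;
\item control its partial sums, which govern the rate of repeats, over a whole time interval;
\item deduce the convergence of the repeat times from that of their rates.
\end{enumerate}

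We keep the coding and replace (i)--(iv) by one computation. Whether the $k$th repeat occurs after time $m$ depends only on the number of repeats among $m$ letters, so the order of the letters can be ignored. If we average over the degrees at the outset, the probability of seeing $j$ letters twice and the others once has a closed form, and it converges to a Poisson probability. Since Poisson probabilities sum to one, no other pattern has to be examined. In particular, we need no estimate on the largest degree, the empirical distribution of the degrees, or the number of leaves. The coding identity (Lemma \ref{identity}) is a restatement of a known fact, and size-biasing combined with the local limit theorem is a familiar device in this subject. Our contribution is the shortcut just described (Lemma \ref{poisson}).

Section \ref{prelim} fixes the notation. Section \ref{urn} introduces the urn and states the two lemmas. Section \ref{tests} gives the tests and a consistent estimator of $\sigma^2$. Section \ref{examples} contains a worked example and shows why the printed statistics must be corrected. Section \ref{discussion} describes the scope of the result. All proofs are in the Supplementary Material that follows the references.

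\section{Notation and preliminaries}\label{prelim}
\noindent\underline{\emph{Conditioned Galton--Watson trees}}: Trees are finite and rooted. We write $d_v$ for the number of children of a vertex $v$, and call $v$ a leaf if $d_v=0$. Let $\pi=(\pi_i)_{i\ge0}$ be an offspring distribution with mean $1$ and variance $\sigma^2\in(0,\infty)$. The conditioned Galton--Watson tree $\tau_n$ equals each ordered tree with $n$ vertices with probability proportional to $\prod_v\pi_{d_v}$. Throughout, $n\ge2$ ranges over the sizes for which these weights are not all zero.

Because $\sum_vd_v=n-1$, replacing $\pi_i$ by a constant multiple of $a^i\pi_i$ does not change the law of $\tau_n$ \citep{kennedy}. Non-critical distributions that become critical with finite variance in this way are therefore included, with $\sigma^2$ the variance of the critical version.

\smallskip
\noindent\underline{\emph{$L$-trees}}: Given $\tau_n$ and $k\ge1$, let $B$ be a uniformly chosen set of $k$ leaves. If there are fewer than $k$ leaves, let $B$ contain all of them. The $L$-tree $L$ is the union of the paths from the root to $B$. Let $M$ be its number of edges and $s$ its total length. \citet{BKDRB} merge consecutive edges between branch points, which does not affect $s$. Their edges have length one in the theory and are uniform on $[0,2]$ in the simulations. To cover both, we let the edge lengths be independent copies of any positive random variable with mean $1$, independent of $(\tau_n,B)$.

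\smallskip
\noindent\underline{\emph{Local limit theorem}}: Let $\xi_1,\xi_2,\ldots$ be independent with distribution $\pi$, and put $Z_N=\xi_1+\cdots+\xi_N$. Let $h$ be the greatest common divisor of the support of $\pi$. Note that $\pi_0>0$ and that $h$ divides $n-1$. Gnedenko's local limit theorem \citep[Section 3.5]{durrett} states that, for a constant $c>0$ depending only on $\sigma$ and $h$,
\begin{equation}\label{llt}
\sup_{z\in h\mathbb Z}\left|c\sqrt N\,P(Z_N=z)-\exp\left(-\frac{(z-N)^2}{2\sigma^2N}\right)\right|\to0\qquad\text{as }N\to\infty .
\end{equation}
Apart from \eqref{llt}, we use only the weak law of large numbers and basic facts on convergence in distribution.

\section{An urn model for $L$-trees}\label{urn}
Let $(d_1,\ldots,d_n)$ have the law of $(\xi_1,\ldots,\xi_n)$ conditioned on $Z_n=n-1$. Fill an urn with $d_v$ balls of colour $v$ for each $v\in[n]=\{1,\ldots,n\}$. Draw $m$ of the $n-1$ balls without replacement, and define the number of repeats by
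\[
R_m=m-(\text{number of distinct colours drawn}).
\]
The urn gives the law of $M$ exactly, for every tree size.

\begin{lemma}\label{identity}
For $k\ge1$ and $1\le m\le n-1$, we have $P(M\ge m)=P(R_m\le k-1)$.
\end{lemma}

This is equivalent to the description of the spanned subtree by the $k$th repeat in the Foata--Fuchs code \citep{BR,ABDMM}. We prove it directly, by pruning leaves. The second lemma contains all the asymptotic analysis and does not involve trees.

\begin{lemma}\label{poisson}
If $n\to\infty$ and $m/\sqrt n\to x\in(0,\infty)$, then $R_m$ converges in distribution to a Poisson random variable with mean $\sigma^2x^2/2$.
\end{lemma}

The probability that a Poisson variable with mean $y/2$ is at most $k-1$ equals $P(\chi^2_{2k}\ge y)$. The two lemmas therefore give \eqref{limit}.

\section{One- and two-sample goodness-of-fit tests}\label{tests}
Fix $\alpha\in(0,1)$. Let $\chi_{\alpha,b}$ and $F_{\alpha,a,b}$ denote the $\alpha$-quantiles of the $\chi^2_b$ and $F_{a,b}$ distributions.

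\begin{theorem}\label{main}
Let $\tau_{n_1},\ldots,\tau_{n_p}$ and $\eta_{n'_1},\ldots,\eta_{n'_q}$ be independent conditioned Galton--Watson trees. The two samples have offspring distributions $\pi_\tau$ and $\pi_\eta$, with variances $\sigma_\tau^2,\sigma_\eta^2\in(0,\infty)$. Let $s_i$ be the length of the $L$-tree on $k_i$ leaves of $\tau_{n_i}$, and $r_j$ that of the $L$-tree on $g_j$ leaves of $\eta_{n'_j}$, the leaves being chosen independently in different trees. Put
\[
S=\sum_{i=1}^p\frac{s_i^2}{n_i},\qquad T=\sum_{j=1}^q\frac{r_j^2}{n'_j},\qquad K=\sum_{i=1}^pk_i,\qquad G=\sum_{j=1}^qg_j .
\]
Keep $p,q,k_i,g_j$ fixed and let all tree sizes tend to infinity, at arbitrary rates. Let $\hat\sigma_\tau^2$ and $\hat\sigma_\eta^2$ be any consistent estimators of the two variances.
\begin{enumerate}
\item We have $\hat\sigma^2_\tau S\overset{d}{\to}\chi^2_{2K}$. In particular, for $H_0:\pi_\tau=\pi$, the critical function
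\[
\phi=\begin{cases}1&\text{if }\ \hat\sigma_\tau^2S>\chi_{1-\alpha,2K},\\ 0&\text{otherwise}\end{cases}
\]
satisfies $E_{H_0}\phi\to\alpha$.
\item We have $(\hat\sigma_\tau^2S/K)/(\hat\sigma_\eta^2T/G)\overset{d}{\to}F_{2K,2G}$. In particular, for $H_0:\pi_\tau=\pi_\eta$, the critical function
\[
\psi=\begin{cases}1&\text{if }\ \dfrac{\hat\sigma_\tau^2S}{\hat\sigma_\eta^2T}>\dfrac KG\,F_{1-\alpha,2K,2G},\\[2mm] 0&\text{otherwise}\end{cases}
\]
satisfies $E_{H_0}\psi\to\alpha$.
\end{enumerate}
\end{theorem}

The hypotheses, degrees of freedom and critical values are those of Theorem 2 of \citet{BKDRB}. The statistic printed there is $\hat\sigma_\tau^{-2}\sum_is_i$ in place of $\hat\sigma_\tau^2S$, and likewise for the second sample. Section \ref{examples} shows that the printed version is false. The corrected version is the one to which their argument leads: their limiting density is proportional to $se^{-\sigma^2s^2/2}$ for lengths measured in units of $\sqrt n$, and their Gamma law is obtained after the substitution $y=t^2$. Also, the sample placed in the numerator must be chosen before seeing the data. For a two-sided test, one rejects outside the $\alpha/2$- and $(1-\alpha/2)$-quantiles, and part (2) again gives limiting level $\alpha$.

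\subsection{Estimating the offspring variance}
Like the original, Theorem \ref{main} takes consistent estimators as given. The estimator in Theorem 4 of \citet{BKDRB} uses one vertex per tree, and has a non-degenerate limit when $p$ is fixed. The empirical variance of the degrees is consistent from a single tree, so its average over the sample can be used instead. This fact is known \citep[Section 6]{BM}. It is not needed to prove Theorem \ref{main}, but we include a proof so that the tests are fully specified.

\begin{proposition}\label{variance}
For the tree $\tau_n$, the statistic $n^{-1}\sum_v(d_v-1)^2$ converges to $\sigma^2$ in probability.
\end{proposition}

\section{Numerical examples}\label{examples}
\subsection{The urn for a small tree}
Take $\pi_i=2^{-i-1}$, $n=4$ and $k=1$. The five ordered trees are equally likely, and their leaves have depths $(3)$, $(2,2)$, $(1,2)$, $(2,1)$ and $(1,1,1)$. Hence $P(M\ge2)=3/5$. In the urn, the $20$ possible vectors $(d_1,\ldots,d_4)$ are equally likely. Four of them have three colours, twelve have two, and four have one. Hence $P(R_2=0)=(4+12\cdot\frac23)/20=3/5$, as Lemma \ref{identity} asserts.

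\subsection{Levels of the printed tests}
Take $p=q=k_1=g_1=1$, with two trees of the same size $n$ and the same offspring distribution. Suppose that $\sigma^2=1$ and use this value for both estimators. Let $\alpha=0.05$.

The printed one-sample test rejects when $s_1>\chi_{0.95,2}=2\log20$. By \eqref{limit}, this has probability tending to $1$. If lengths are first divided by $\sqrt n$, the limit is $\exp(-2(\log20)^2)<10^{-7}$.

The printed two-sample test rejects when $s_1/r_1>F_{0.95,2,2}=19$, an event that does not depend on the unit of length. By \eqref{limit}, $(s_1/r_1)^2$ converges in distribution to $F_{2,2}$, whose upper tail at $y$ is $1/(1+y)$. The limiting level is thus $1/362$. It is $1/181$ if the larger length is always placed in the numerator. None of these limits equals $0.05$.

\section{Discussion}\label{discussion}
Lemma \ref{identity} has a continuous counterpart in the binary tree model of \citet{BKDRB}. There $s$ is the $k$th arrival time of a Poisson process of rate $\theta t$, so $s\ge x$ exactly when at most $k-1$ arrivals precede $x$. The number of these arrivals is Poisson with mean $\theta x^2/2$, and hence $\theta s^2$ is exactly $\chi^2_{2k}$. The exact tests in their Theorem 1 follow, once the lengths are squared there too.

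Our argument gives the total length only. It does not recover the shape of the $L$-tree or its individual branch lengths, which the tests do not use. As in the original theorem, the number of sampled leaves is fixed. Lemma \ref{identity} holds for every $k$, but we make no claim about a $\chi^2$ approximation when $k$ grows with $n$.

Finally, the $F$ limit in Theorem \ref{main} holds whether or not $\pi_\tau=\pi_\eta$. When both variances are estimated consistently, the two-sample test therefore has limiting power $\alpha$ against alternatives within the finite-variance Galton--Watson family. It should be read as a check on the family as a whole.

\newpage
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}

\section{Definitions}
\noindent\underline{\emph{Pr\"ufer code}} \citep{prufer,neville}: Fix any total order on $[n]$. Given a rooted, unordered tree with vertex set $[n]$, delete its smallest leaf and write down the parent of that leaf. Repeat until only the root remains. The resulting word $w_1\cdots w_{n-1}$ is the code of the tree, and each $v$ occurs in it $d_v$ times.

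Every word $w\in[n]^{n-1}$ is the code of exactly one tree. Indeed, the first deleted leaf must be the smallest letter $\ell$ missing from $w$. By induction, $w_2\cdots w_{n-1}$ is the code of exactly one tree on $[n]\setminus\{\ell\}$, and attaching $\ell$ as a child of $w_1$ gives the tree with code $w$. Consequently, if $d_1+\cdots+d_n=n-1$, there are $(n-1)!/\prod_vd_v!$ trees with degree vector $d=(d_1,\ldots,d_n)$.

\section{Proofs}
\noindent\textbf{Proof of Lemma \ref{identity}.}
Label the vertices of $\tau_n$ by $[n]$ uniformly at random, and forget the order among siblings. A tree on $[n]$ with degree vector $d$ can be ordered in $\prod_vd_v!$ ways, so its probability is proportional to $\prod_vd_v!\,\pi_{d_v}$. Given $d$, the tree is therefore uniform. By the count above, $d$ has probability proportional to $\prod_v\pi_{d_v}$, as in the urn.

The set of leaves is determined by $d$, so the tree is still uniform given both $d$ and $B$. Condition on these, and fix an order on $[n]$ in which the elements of $B$ are the largest. The code is then a uniform arrangement of the colours in the urn, and we may take its last $m$ letters as the $m$ draws.

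Let $t_m$ be the tree with $m$ edges that remains during the deletions. Its vertices with children are exactly the $m-R_m$ distinct letters among the last $m$. Since $t_m$ has $m+1$ vertices, it has $R_m+1$ leaves.

As long as the remaining tree strictly contains $L$, its leaves are the elements of $B$ together with at least one vertex outside $L$. The next leaf deleted then lies outside $L$. Hence $t_M=L$. If $m>M$, then $L$ is not the whole tree, so $|B|=k$ and $t_m$ has more than $k$ leaves. If $m\le M$, then $t_m$ has at most $|B|\le k$ leaves, because deleting a leaf never increases the number of leaves. Thus $M\ge m$ if and only if $R_m+1\le k$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{poisson}.}
Put $\lambda=\sigma^2x^2/2$. Fix $j\ge0$, take $n$ large enough that $2j\le m\le n-1$, and put $N=n-m+j$. We have $R_m=j$ whenever $j$ colours are drawn twice, $m-2j$ colours are drawn once, and the other $N$ are not drawn. The colours are exchangeable, so
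\begin{equation}\label{bound}
P(R_m=j)\ \ge\ \frac{n!}{j!\,(m-2j)!\,N!\,\binom{n-1}{m}}\;
E\left[\,\prod_{v=1}^{j}\binom{\xi_v}{2}\prod_{v=j+1}^{m-j}\xi_v\ \middle|\ Z_n=n-1\right].
\end{equation}
The factor in front of the expectation is
\[
\frac{n}{j!}\cdot\frac{m!}{(m-2j)!}\cdot\frac{(N-j-1)!}{N!}\ \sim\ \frac{n\,m^{2j}}{j!\,n^{j+1}}\ \to\ \frac{x^{2j}}{j!}.
\]
Both $(i\pi_i)_{i\ge0}$ and $(i(i-1)\pi_i/\sigma^2)_{i\ge0}$ are probability distributions on $h\mathbb Z$. Let $Y$ be the sum of $m-2j$ variables with the first distribution and $j$ with the second, all independent of one another and of $Z_N$. Absorbing each factor in the product into the law of the corresponding $\xi_v$, we see that the expectation in \eqref{bound} equals
\[
\left(\frac{\sigma^2}{2}\right)^{j}\frac{P(Z_N=n-1-Y)}{P(Z_n=n-1)} .
\]
The first distribution has mean $1+\sigma^2$, and $j$ is fixed. The weak law of large numbers therefore gives $(Y-m)/\sqrt n\to\sigma^2x$ in probability. Also $N/n\to1$. Applying \eqref{llt} conditionally on $Y$, and then bounded convergence, we obtain
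\[
c\sqrt N\,P(Z_N=n-1-Y)=E\exp\left(-\frac{(Y-m+j+1)^2}{2\sigma^2N}\right)+o(1)\ \to\ e^{-\lambda}.
\]
Likewise $c\sqrt n\,P(Z_n=n-1)\to1$. Hence $\liminf P(R_m=j)\ge e^{-\lambda}\lambda^j/j!$ for every $j$. These lower bounds sum to one, so Fatou's lemma gives the matching upper bound
\[
\limsup P(R_m=j)\le1-\sum_{i\ne j}\liminf P(R_m=i)\le e^{-\lambda}\lambda^j/j! .
\]
Thus $P(R_m=j)\to e^{-\lambda}\lambda^j/j!$ for every $j$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}.}
Consider one tree. For $y>0$, apply the two lemmas with $m=\lceil\sqrt{ny}/\sigma\rceil$ to get
\[
P(\sigma^2M^2/n\ge y)=P(R_m\le k-1)\ \to\ e^{-y/2}\sum_{j=0}^{k-1}\frac{(y/2)^j}{j!}=P(\chi^2_{2k}\ge y).
\]
In particular, $M\to\infty$ in probability. Given $M$, the length $s$ is a sum of $M$ independent edge lengths with mean $1$, so $s/M\to1$ in probability. This proves \eqref{limit}. It also shows that the convention for trees with fewer than $k$ leaves is immaterial: such trees have $M=n-1$, an event whose probability tends to zero.

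The trees are independent, so $(\sigma_\tau^2S,\sigma_\eta^2T)$ converges in distribution to a pair of independent $\chi^2_{2K}$ and $\chi^2_{2G}$ variables. By Slutsky's theorem, so does $(\hat\sigma_\tau^2S,\hat\sigma_\eta^2T)$. The first coordinate gives the $\chi^2$ limit, and the continuous mapping theorem gives the $F$ limit. Both limit laws are continuous, so the rejection probabilities tend to $\alpha$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{variance}.}
As in the proof of Lemma \ref{identity}, the randomly labelled degrees have the law of $(\xi_1,\ldots,\xi_n)$ given $Z_n=n-1$. Split $[n]$ into two blocks, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. If an event $A$ depends only on the $\xi_v$ in one block, of size $b$, then \eqref{llt} gives
\[
P(A\mid Z_n=n-1)\le P(A)\,\frac{\max_zP(Z_{n-b}=z)}{P(Z_n=n-1)}\le C\,P(A),
\]
with $C$ independent of $n$ and $A$. The weak law of large numbers for $(\xi_v-1)^2$ therefore holds on each block under the conditioning. Adding the two blocks proves the claim. \qed

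\end{document}
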